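# What Does Federated Deep GCCA Learn When the Networks Interpolate? A Sharp Threshold in the Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated generalized canonical correlation analysis (GCCA) under the MAX-VAR criterion alternates between nodes that fit a common target and a server that recomputes it. If the local models can interpolate, every feasible target is a global minimizer, so convergence guarantees do not say what is learned. This work determines the outcome for models that are linear in their parameters, including wide networks in the kernel regime. Suppose that the nodes reduce any residual by a factor $e$ within $\tau$ rounds, and that the random start has effective dimension $d$. If $\tau$ is below $(3/\pi^2)\log d$ by a fixed factor, then for every dataset the algorithm reaches zero cost at a representation asymptotically orthogonal to any given direction. The constant is optimal. A proximal server step raises the threshold by an explicit dilogarithmic factor. For a spiked model, which we derive for wide ReLU networks, we find the exact threshold and the exact limiting error above it. This error decays only like $(\log d)/\tau$, and further rounds do not reduce it.

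## I. Introduction

*Generalized canonical correlation analysis* (GCCA) extracts what several views of the same entities have in common. Its MAX-VAR form asks each view to predict one shared orthonormal matrix $G$, through a linear map [2] or a neural network [3]. This form suits federated learning, because each node can train on its own view. Shrestha and Fu [1] built the algorithm `CuteMaxVar` on it, combining local gradient steps, a proximal server step and quantized messages. They give critical-point guarantees for the deep case. For the linear case with an eigengap, they bound the distance to the optimal subspace.

**Solution Selection Challenge.** Both real-data experiments in [1] have more trainable parameters per output than entities. When such models interpolate, every feasible $G$ has cost zero and there is no eigengap. A matrix of pure noise is then as optimal as the shared signal. Which minimizer does the federated algorithm return?

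The answer depends on a race. Each communication round amplifies the shared signal, as a power iteration would. Meanwhile the nodes memorize the current target, which ends the amplification. More local work per round speeds up memorization.

**Contributions.** We determine the outcome of this race.

- **A Universal Threshold.** For arbitrary data and positive definite kernels, an algorithm that memorizes too quickly learns nothing (Theorem 1). The constant in the threshold is optimal. Under the step sizes for which [1] states its convergence rate, a bound of the same kind holds for every $\delta$-compressor (Corollary 1).
- **The Exact Limit.** In a spiked model, we compute every principal angle between the output and the shared subspace, on both sides of the threshold (Theorem 2). We verify the model for wide ReLU networks (Fact 2).

**Related Work.** The degeneracy of unregularized kernel CCA is classical [4]. Identifiability results [5] concern population minimizers. He *et al.* [6] observe that deep CCA deteriorates with training and propose a regularizer. The closest work on solution selection is by Simon *et al.* [7]. They solve a kernel model of Barlow Twins from aligned starts, and argue informally that small generic starts select the top eigenmodes. There, a small start gives unlimited time for amplification. In MAX-VAR the target is normalized at once, and we show that learning can fail even with zero initial outputs. Local steps are known to help representation learning in supervised multi-task problems [8]. Here, too many of them prevent it.

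We borrow several ideas. Multiplying per-step expansion factors comes from stability analysis [9], and stability is used as an obstruction in [10]. The logarithmic cost of a random start is familiar from the power method [11]. The kernel decomposition in Section V is of the type proved in [13]. We know of no earlier threshold or error formula for interpolating MAX-VAR.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|X\|_A^2=\operatorname{Tr}(X^\top AX)$. The identity is $\mathrm{Id}$, and $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^\top/J$. A matrix $Y$ is *centered* if $\Pi Y=Y$. The dilogarithm is $\mathrm{Li}_2(y)=-\int_0^\infty\log(1-ye^{-s})\,ds$, so $\mathrm{Li}_2(1)=\pi^2/6$. "W.h.p." means with probability tending to one.

## II. Background

### A. Federated MAX-VAR GCCA

Node $i\in\{1,\dots,I\}$ holds a view $X_i$ of $J$ entities. The problem is

$$\min_{\{\theta_i\},\,G\in\mathbb R^{J\times K}}\ \sum_{i=1}^I\tfrac12\|\mathcal Q(X_i;\theta_i)-G\|_F^2\quad\text{subject to}\quad G^\top G=\mathrm{Id},\ \ \Pi G=G. \tag{1}$$

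We study models $\mathcal Q(X_i;\theta_i)=\Phi_iQ_i$ with fixed features $\Phi_i$ and kernel $\mathcal K_i=\Phi_i\Phi_i^\top$. This covers linear GCCA and the neural tangent kernel (NTK) model of wide networks [12].

Let $M_{i,r}$ be the output of node $i$ in round $r$. For centered $Y$, let $\operatorname{polar}(Y)$ be a nearest feasible matrix, so that $Y=\operatorname{polar}(Y)(Y^\top Y)^{1/2}$. Each node takes $T$ full gradient steps of size $\alpha_\theta$ from its previous weights. The server minimizes (1) plus $\|G-G_r\|_F^2/(2\alpha_G)$. With exact messages, the algorithm of [1] is

$$M_{i,r+1}=G_r-B_i(G_r-M_{i,r}),\qquad B_i=(\mathrm{Id}-\alpha_\theta\mathcal K_i)^T, \tag{2}$$

$$G_{r+1}=\operatorname{polar}(Y_{r+1}),\qquad Y_{r+1}=(1-\beta)G_r+\frac\beta I\sum_{i=1}^I\Pi M_{i,r+1}. \tag{3}$$

Here $\beta=I\alpha_G/(1+I\alpha_G)$. The case $\beta=1$ has no proximal term.

The quantized algorithm uses estimates $\widehat G_r$ in (2) and $\widehat M_{i,r+1}$ in (3). Each estimate starts exact and is updated by $\widehat X\leftarrow\widehat X+\mathcal C(X-\widehat X)$. A *$\delta$-compressor* $\mathcal C$ satisfies $\mathbb E\|\mathcal C(\Delta)-\Delta\|_F^2\le(1-\delta)\|\Delta\|_F^2$ given the past. Messages are exact in this paper except in Corollary 1.

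### B. The Interpolation Regime

**Assumption 1 (Interpolation and Random Start).** We have $0\preceq B_i\preceq q\,\mathrm{Id}$, where $q=e^{-1/\tau}<1$. The start is $M_{i,0}=0$ and $G_0=\operatorname{polar}(Y_0)$. The columns of $Y_0$ are independent $\mathcal N(0,\Sigma)$, with $\Sigma=\Pi\Sigma\Pi$ and $\operatorname{Tr}\Sigma=1$.

We call $\tau$ the *memorization time* and $d=1/\|\Sigma\|$ the *effective dimension*. If $\mathcal K_i\succeq\sigma\,\mathrm{Id}$ and $\alpha_\theta\|\mathcal K_i\|\le1$, one may take $\tau=1/(\alpha_\theta T\sigma)$. An isotropic start has $d=J-1$. The initialization of [1] forms $G_0$ from the sum of the initial outputs. It gives our start when those outputs have independent, identically distributed zero-mean Gaussian columns and their scale tends to zero.

**Fact 1.** *Under Assumption 1, $\varphi_r=\frac1I\sum_i\|G_r-M_{i,r+1}\|_F^2$ satisfies $\varphi_0\le Kq^2$ and $\varphi_{r+1}\le q^2\varphi_r$. Moreover,*

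$$\|Y_r-G_{r-1}\|_F\le\beta\sqrt K q^r,\qquad\|G_r-G_{r-1}\|_F\le2\beta\sqrt Kq^r.$$

*Hence $G_r$ and all $M_{i,r}$ converge geometrically to a common limit $G_\infty$, which has cost zero.*

The proof is in Appendix A.

## III. Proposed Approach

Replacing $Y_0$ by $-Y_0$ negates every iterate. Thus $u^\top G_r$ has mean zero, and it can be large only if it is very sensitive to the start. We bound this sensitivity in two steps.

### A. The Proximal Term as an Additional View

Introduce a node $0$ with $B_0=0$, so that $M_{0,r+1}=G_r$. With weights $w_0=1-\beta$ and $w_i=\beta/I$ for $i\ge1$, the server forms $\Pi\sum_{i\ge0}w_iM_{i,r+1}$. Put $A_i=\mathrm{Id}-B_i$ and

$$B=\operatorname{diag}(B_0,\dots,B_I),\qquad V=\big[\sqrt{w_0}A_0^{1/2},\dots,\sqrt{w_I}A_I^{1/2}\big],$$

$$\Lambda(\vartheta)=\|B+V^\top\Pi V/\vartheta\|.$$

### B. The Clipped Run

The polar map is not Lipschitz. Let $p_\vartheta(Y)$ be the projection of $Y/\vartheta$ onto the convex set $\{G:\Pi G=G,\ \|G\|\le1\}$. For centered $Y$, it equals $\operatorname{polar}(Y)$ whenever $\sigma_{\min}(Y)\ge\vartheta$.

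Fix deterministic *floors* $\vartheta_r\in(0,1]$. The *clipped run* $(\widetilde Y_r,\widetilde G_r)$ replaces the polar map in round $r\ge0$ by $p_{\vartheta_r}$. On the event

$$\mathcal E_r=\{\sigma_{\min}(Y_s)\ge\vartheta_s\text{ for all }s\le r\},$$

we have $\widetilde G_s=G_s$ for $s\le r$ and $\widetilde Y_{r+1}=Y_{r+1}$.

**Lemma 1 (Sensitivity Bound).** *We have $\Lambda(\vartheta)\le1/\vartheta$ for $\vartheta\in(0,1]$. In Frobenius norm, $\widetilde Y_r$ and $\widetilde G_r$ are $L_r$-Lipschitz functions of $Y_0$, where $L_0=1/\vartheta_0$ and*

$$L_r=\frac1{\vartheta_0\vartheta_r}\prod_{0<s<r}\Lambda(\vartheta_s)\qquad(r\ge1).$$

*For every fixed vector $u$,*

$$\mathbb E\|u^\top\widetilde G_r\|^2\le KL_r^2\|u\|^2/d. \tag{4}$$

The proof is in Appendix A.

## IV. Convergence Analysis

### A. Fast Convergence Prevents Learning

Below, $u$ is any unit vector independent of $Y_0$. It may depend on the data, so it can be a label vector, a latent factor or a canonical component.

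**Theorem 1 (Universal Threshold).** *Under Assumption 1, the following hold for all $u$ and all $r\le\infty$.*

*(a) If $\beta\sqrt K\le1$, then*

$$\mathbb E\|u^\top G_r\|^2\le\frac{4K}{d}\Big(K+e^{2\tau\,\mathrm{Li}_2(\beta\sqrt K)}\Big).$$

*(b) Fix $K$, $\beta\in(0,1]$ and $0<c<1/(2\,\mathrm{Li}_2(\beta))$. If $\tau\le c\log d$, then, uniformly over the data as $d\to\infty$,*

$$\mathbb E\|u^\top G_r\|^2\le d^{\,2c\,\mathrm{Li}_2(\beta)-1+o(1)}\to0.$$

The proof is in Appendix B. For $\beta=1$ the threshold is $(3/\pi^2)\log d$. Section V shows that the range of $c$ cannot be extended beyond $1/(2\,\mathrm{Li}_2(\beta))$, for any $\beta$ or $K$.

The rate guarantee [1, Theorem 2] takes $\alpha_\theta=\alpha_G$, proportional to the inverse square root of the number of rounds. Then $\tau$ is large but $\beta\tau$ stays bounded.

**Corollary 1 (Quantized Messages).** *Fix $T$, $\delta\in(0,1]$ and kernels $\mathcal K_i\succeq\sigma\,\mathrm{Id}$ with $\sigma>0$. Run the quantized algorithm from the start in Assumption 1, with any $\delta$-compressor and $\alpha_\theta=\alpha_G=\alpha$. Then*

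$$\limsup_{\alpha\to0}\ \sup_r\ \mathbb E\|u^\top G_r\|^2\le\frac{4K}d\Big(K+e^{2I\sqrt K/(T\sigma)}\Big).$$

The proof is in Appendix C. For fixed $I$, $K$ and $\sigma$, the bound is $O(1/d)$, the same order as the bound for the untrained start.

### B. Sharp Threshold and Exact Error in the Spiked Case

We now suppose that node $i$ fits a subspace of simple functions within one round and memorizes everything else slowly. Let $P_i$ be the orthogonal projector onto that subspace. The MAX-VAR cost of the simple functions is given by

$$C=\Pi\Big(\mathrm{Id}-\frac1I\sum_iP_i\Big)\Pi.$$

We regard $C$ as acting on centered vectors. Let $\ell_1\le\ell_2\le\cdots$ be its eigenvalues, and let $U$ hold the first $K$ orthonormal eigenvectors. The range of $U$ is the shared subspace.

**Assumption 2 (Spiked Model).** Let $d\to\infty$ with $I$, $K$, $\beta\in(0,1]$, $\gamma>0$ and $0\le b<a<1$ fixed. Assume:

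1. $\|B_i-q(\mathrm{Id}-P_i)\|\le d^{-\gamma}$ for $i=1,\dots,I$.
2. $|\ell_k-b|\le d^{-\gamma}$ for $k\le K$, and $\ell_{K+1}\to a$.
3. $U^\top\Sigma U\succeq d^{-1-o(1)}\mathrm{Id}$.
4. For each $\zeta>0$, $\liminf\operatorname{Tr}(\Sigma\,\Pi_\zeta)>0$, where $\Pi_\zeta$ is the spectral projector of $C$ on $[0,a+\zeta]$.

Thus $b$ is the cost of a shared direction, and $a$ is the cost of the best competing direction. Define

$$\psi(t)=\int_0^t\max\Big\{0,\ \log\frac{1-\beta b}{1-\beta ae^{-s}}\Big\}\,ds.$$

This function increases strictly up to $t=\log(a/b)$ and is constant afterwards. Its supremum is

$$\Psi=\mathrm{Li}_2(\beta a)-\mathrm{Li}_2(\beta b)+\log(1-\beta b)\log(a/b),$$

read as $\mathrm{Li}_2(\beta a)$ when $b=0$.

**Theorem 2 (Exact Limit).** *Under Assumptions 1 and 2, let $\tau/\log d\to c\in(0,\infty)$ with $2c\Psi\ne1$. The sines of all $K$ principal angles between the ranges of $G_\infty$ and $U$ converge in probability to*

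$$\xi(c)=\begin{cases}1,&2c\Psi<1,\\[4pt]\dfrac{a(1-e^{-t_*})}{a-b}\in(0,1),&2c\Psi>1,\end{cases}$$

*where $t_*$ solves $2c\,\psi(t_*)=1$.*

The proof is in Appendix D. It shows that the signal starts at size about $d^{-1/2}$ and gains a factor $e^{\tau\psi(t)}$ by round $t\tau$. By the time it emerges, the nodes have memorized a fraction $1-e^{-t_*}$ of a spurious target. They never forget it. For large $c$,

$$\xi(c)\sim\frac{a}{2c\,(a-b)\log\frac{1-\beta b}{1-\beta a}}.$$

Hence a small fixed error $\epsilon$ requires $\tau$ of order $(\log d)/\epsilon$.

This loss comes from keeping the local weights between rounds. If the nodes reset them to zero, (2)–(3) become orthogonal iteration with the fixed matrix $\Pi-\beta qC+O(d^{-\gamma})$. Its leading eigenspace is within $O(d^{-\gamma})$ of the range of $U$, for every $c>0$.

## V. An Example: Wide ReLU Networks

Each entity independently draws $K$ uniform signs. The first $K$ features of each view are these signs, each multiplied by an independent sign of mean $\sqrt\rho$, where $\rho\in(0,1]$. The other $N-K$ features are independent uniform signs.

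Let $\mathcal K_i=\kappa(X_iX_i^\top/N)$, applied entrywise. We require $\kappa(t)=\sum_k\kappa_kt^k$ to have nonnegative summable coefficients, with $\kappa_0$, $\kappa_1$ and $\sigma=\sum_{k\ge2}\kappa_k$ all positive. The initial outputs have covariance given by another such function $\widetilde\kappa$, so $\Sigma\propto\sum_i\Pi\,\widetilde\kappa(X_iX_i^\top/N)\,\Pi$. The NTK and the initial covariance of a fully connected ReLU network have this form.

**Fact 2.** *Fix $I\ge2$ and $1<\nu<2$, and let $J=\lceil N^\nu\rceil$. Suppose that $\alpha_\theta\le1/(2J\kappa(1))$ and $1/(\alpha_\theta T\sigma)\sim c\log N$. Then w.h.p. the data satisfy Assumptions 1 and 2, with*

$$d\asymp N,\qquad\tau\sim c\log d,\qquad a=1-1/I,\qquad b=a(1-\rho).$$

The proof is in Appendix E. Taking $\rho=1$ and $I$ large makes $\Psi$ arbitrarily close to $\mathrm{Li}_2(\beta)$. This proves that the threshold in Theorem 1(b) is optimal.

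Table I evaluates the formula of Theorem 2 for three noiseless views and $\beta=1$. The threshold is $c\approx0.60$. The final cost is zero in every column.

**Table I.** Limiting subspace distance for $I=3$, $\rho=1$, $\beta=1$.

| $c$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $\xi(c)$ | 1 | 0.54 | 0.25 | 0.09 | 0.05 |

## VI. Conclusion

With interpolating models, the MAX-VAR cost cannot certify that a saving in communication is harmless. The learned representation depends on how many rounds take place before the nodes memorize their target. We found the optimal universal threshold for this number, and the exact error in a spiked model. The analysis assumes fixed kernels, full gradients and zero initial outputs, so it does not cover the `Adam` experiments of [1]. Feature learning, shared components of unequal strength, and the effect of coarse quantization on the sharp constant remain open.

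## Appendix A: Proofs of Fact 1 and Lemma 1

### A. Proof of Fact 1

The node step multiplies each residual by $B_i$. The server step cannot increase the cost, because $G_r$ is feasible and has zero proximal penalty. This gives the claims on $\varphi_r$. Next,

$$Y_{r+1}=G_r-\frac\beta I\sum_i\Pi(G_r-M_{i,r+1}), \tag{5}$$

so $\|Y_{r+1}-G_r\|_F\le\beta\sqrt{\varphi_r}$. Finally, $G_{r+1}$ is at least as close to $Y_{r+1}$ as $G_r$ is. ∎

### B. Proof of Lemma 1

The weights sum to one, so Cauchy–Schwarz gives $V^\top V\preceq\mathrm{Id}-B$. Hence $\|V\|\le1$ and $\Lambda(\vartheta)\le\|B+(\mathrm{Id}-B)/\vartheta\|\le1/\vartheta$.

Stack the blocks $\sqrt{w_i}A_i^{-1/2}\widetilde M_{i,r}$, $0\le i\le I$, into $x_r$. Then $x_1=V^\top\widetilde G_0$, and for $r\ge1$,

$$\widetilde Y_r=\Pi Vx_r,\qquad x_{r+1}=Bx_r+V^\top p_{\vartheta_r}(\Pi Vx_r).$$

Compare two runs. Let $y$ and $g$ be the differences of their $\widetilde Y_r$ and $\widetilde G_r$. Projections onto convex sets are firmly nonexpansive, so $\langle g,y\rangle\ge\vartheta_r\|g\|_F^2$.

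On the space of $J\times K$ matrices, define $\mathcal D=g\langle g,\cdot\rangle/\langle g,y\rangle$, with $\mathcal D=0$ if $g=0$. Then $\mathcal Dy=g$. Since $g$ is centered, $0\preceq\mathcal D\preceq\Pi/\vartheta_r$. The difference of the states is therefore multiplied by $B+V^\top\mathcal DV$. This operator lies between $0$ and $B+V^\top\Pi V/\vartheta_r$, so its norm is at most $\Lambda(\vartheta_r)$. As $p_\vartheta$ is $1/\vartheta$-Lipschitz, the constants $L_r$ follow.

Write $Y_0=\Sigma^{1/2}\Omega$ with $\Omega$ standard Gaussian. Each entry of $u^\top\widetilde G_r$ is an odd, $L_r\|u\|/\sqrt d$-Lipschitz function of $\Omega$. The Gaussian Poincaré inequality, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$, gives (4). ∎

## Appendix B: Proof of Theorem 1

It suffices to treat finite $r$, by dominated convergence. Take $\vartheta_0=1/2$. Since

$$\mathbb E\|Y_0^\top Y_0-\mathrm{Id}\|_F^2=K(K+1)\operatorname{Tr}\Sigma^2\le2K^2/d,$$

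the event $\mathcal E_0$ fails with probability at most $4K^2/d$. Comparing a sum with an integral gives

$$\prod_{s\ge1}(1-yq^s)^{-1}\le e^{\tau\,\mathrm{Li}_2(y)},\qquad0\le y\le1. \tag{6}$$

*(a)* Take $\vartheta_r=1-\beta\sqrt Kq^r$ for $r\ge1$. By Fact 1, $\mathcal E_r=\mathcal E_0$. Lemma 1 and (6) give $L_r\le2e^{\tau\mathrm{Li}_2(\beta\sqrt K)}$. Use (4) on $\mathcal E_0$, and $\|u^\top G_r\|\le1$ off it.

*(b)* Assumption 1 survives an increase of $\tau$, so let $\tau=c\log d$. Put $r_0=\lceil\tau^2\rceil$, $\eta=1/r_0$ and

$$\vartheta_r=\begin{cases}(1-\eta)(1-\beta q^r),&1\le r\le r_0,\\1-\sqrt Kq^r,&r>r_0.\end{cases}$$

By (6), $L:=\sup_rL_r=O(e^{\tau\mathrm{Li}_2(\beta)})$. The floors for $r>r_0$ always hold, by Fact 1.

Let $1\le r\le r_0$, and suppose that $\mathbb P(\mathcal E_{r-1})\ge1/2$. The clipped run commutes with right multiplication by orthogonal matrices. Hence $\mathbb E\,\widetilde Y_r^\top\widetilde Y_r=\mu^2\mathrm{Id}$ for some $\mu$. On $\mathcal E_{r-1}$, Fact 1 gives $\|\widetilde Y_r\|_F^2\ge K(1-\beta q^r)^2$, so $\mu^2\ge(1-q)^2/2$.

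Applying the Poincaré inequality to each entry of the Gram matrix yields

$$\mathbb E\|\widetilde Y_r^\top\widetilde Y_r-\mu^2\mathrm{Id}\|_F^2\le4K^2\mu^2L^2/d.$$

If this deviation has norm at most $\eta\mu^2$ and $\mathcal E_{r-1}$ holds, then

$$\sigma_{\min}^2(Y_r)\ge\frac{1-\eta}{1+\eta}\,\frac{\|Y_r\|_F^2}K\ge\vartheta_r^2.$$

Therefore $\mathbb P(\mathcal E_{r-1}\setminus\mathcal E_r)\le4K^2L^2/(\eta^2\mu^2d)=O(\tau^6L^2/d)$. The sum over $r\le r_0$ is $O(\tau^8L^2/d)=o(1)$, which sustains the induction. Combining this failure probability with (4) proves (b). ∎

## Appendix C: Proof of Corollary 1

Constants here may depend on the data, $T$ and $\delta$, but not on $\alpha$ or $r$. For the quantized run, put

$$f_r=\mathbb E\,\frac1I\sum_i\|G_r-M_{i,r}\|_F^2,\qquad z_r=\mathbb E\Big[\|\widehat G_r-G_r\|_F^2+\sum_i\|\widehat M_{i,r}-M_{i,r}\|_F^2\Big].$$

The quantities $\|A_i\|$, $\beta$ and $1-q$ are all of order $\alpha$. The state $(G_r,M_{1,r},\dots,M_{I,r})$ thus has mean squared increment $O(\alpha^2)(f_r+z_r+z_{r+1})$. Each compressor input is an increment minus the previous error. As in [14], Young's inequality gives

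$$z_{r+1}\le(1-\delta/2)z_r+O(\alpha^2)(f_r+z_r+z_{r+1}).$$

After the node step, the residual is $B_i(G_r-M_{i,r})-A_i(\widehat G_r-G_r)$. Its mean square, averaged over $i$, is at most $qf_r+O(\alpha)z_r$. The server step does not increase the cost computed from the estimates. It therefore raises the true average by at most $2\|G_{r+1}-G_r\|_F\max_i\|\widehat M_{i,r+1}-M_{i,r+1}\|_F$. Young's inequality now gives

$$f_{r+1}\le\tfrac{1+q}2f_r+O(\alpha)(z_r+z_{r+1}).$$

For small $\alpha$, these two bounds show that $f_r+z_r/\sqrt\alpha$ contracts by a factor $1-c_1\alpha$, with $c_1>0$. Thus $z_r\le K\sqrt\alpha$, and the expected path length after round $t/\alpha$ is $O(e^{-c_1t/2})$. The same path bound holds for the exact run.

For feasible $G$ and every centered $X$,

$$\operatorname{polar}(G+\beta X)=G+\beta\big(X-\tfrac12G(G^\top X+X^\top G)\big)+O(\beta^2\|X\|_F^2).$$

This is a Taylor expansion when $\beta\|X\|_F\le1/2$, and it is trivial otherwise. The exact run is bounded. Hence the expected distance $e_r$ between the states of the two runs satisfies $e_0=0$ and $e_{r+1}\le(1+O(\alpha))e_r+O(\alpha^{5/4})$.

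It follows that $e_r\to0$ uniformly for $r\le t/\alpha$. Letting $t\to\infty$ and using the path bounds gives $\sup_re_r\to0$. Apply Theorem 1(a) to the exact run, noting that $\tau\,\mathrm{Li}_2(\beta\sqrt K)\to I\sqrt K/(T\sigma)$. ∎

## Appendix D: Proof of Theorem 2

Each $o(1)$ below is bounded by a deterministic null sequence, uniformly over the stated range of $r$. We replace $\ell_1,\dots,\ell_K$ by $b$, which changes $C$ by at most $d^{-\gamma}$. Write

$$W=\Pi-\beta C\succeq0,\qquad\lambda=1-\beta b,\qquad\Theta_r=(Y_r^\top Y_r)^{1/2},\qquad S_r=U^\top G_r.$$

### A. Reduction to One Memory Variable

Define $H_0=0$, $H_{r+1}=qH_r+(1-q)G_r$ and $D_r=G_r-H_r$. With $G_{-1}=0$, unrolling the recursions gives

$$G_r-M_{i,r+1}=\sum_{s\le r}B_i^{r+1-s}(G_s-G_{s-1}),\qquad D_r=\sum_{s\le r}q^{r-s}(G_s-G_{s-1}).$$

Also $\|B_i^m-q^m(\mathrm{Id}-P_i)\|\le md^{-\gamma}$ for $m\ge1$. Using (5), for $r\le\tau^2$ we get

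$$Y_{r+1}=G_r-\beta qCD_r+E_r,\qquad E_r=\sum_{s\le r}E_{r,s}G_s, \tag{7}$$

$$\sqrt{\varphi_r}=q\|D_r\|_C+O(d^{-\gamma/3}). \tag{8}$$

The matrices $E_{r,s}$ are deterministic and have norm at most $d^{-\gamma+o(1)}$.

By (8) and Fact 1, $\|D_s\|_C\le q^{s-r}\|D_r\|_C+O(d^{-\gamma/3})$ for $r\le s\le\tau^2$. Sum the increments $H_{s+1}-H_s=(1-q)D_s$ up to $\bar r=\lfloor\tau^2\rfloor$. By Fact 1, both $\|D_{\bar r}\|_C$ and $\|G_\infty-G_{\bar r}\|_F$ are $o(1)$. Hence

$$\|G_\infty-H_r\|_C\le\|G_r-H_r\|_C+o(1),\qquad r\le\tau^2. \tag{9}$$

### B. The First Rounds

For fixed $r$, (7) reads $Y_{r+1}=WG_r+o(1)$. Let $m_j=\operatorname{Tr}(\Sigma W^j)$. For small $\zeta>0$, Assumption 2(4) gives $m_j\ge c_\zeta(1-\beta(a+\zeta))^j$ with $c_\zeta>0$.

For any deterministic symmetric contraction $A$, the matrix $Y_0^\top AY_0$ has mean $\operatorname{Tr}(\Sigma A)\mathrm{Id}$, and its entries have variance at most $2/d$. Induction on $r$ then gives, w.h.p.,

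$$G_r=\frac{W^rY_0}{\sqrt{m_{2r}}}+o(1),\qquad\Theta_{r+1}^2=\frac{m_{2r+2}}{m_{2r}}\mathrm{Id}+o(1).$$

Moments are log-convex, so $m_{2r+2}/m_{2r}\ge m_2$, which is bounded away from zero. Moreover $\varphi_r=K\operatorname{Tr}(\Sigma W^{2r}C)/m_{2r}+o(1)$, and

$$\frac{\operatorname{Tr}(\Sigma W^{2r}C)}{m_{2r}}\le a+2\zeta+\frac1{c_\zeta}\Big(\frac{1-\beta(a+2\zeta)}{1-\beta(a+\zeta)}\Big)^{2r}.$$

A diagonal argument gives a deterministic $n=o(\tau)$ and a constant $\underline\vartheta\in(0,1)$ with the following property. W.h.p., $\sigma_{\min}(Y_r)\ge\underline\vartheta$ for $r\le n$, and $\varphi_n\le aK+o(1)$. We work on this event. Fact 1 and (8) yield

$$\|D_r\|_C^2\le aKq^{2r}+o(1),\qquad n\le r\le\tau^2. \tag{10}$$

### C. Before the Signal Emerges

Fix $t$ with $2c\psi(t)<1$. Let $n\le r\le t\tau$, and suppose that $\|S_s\|_F\le1/\tau$ for all $s\le r$. We claim that

$$H_r=(1-q^r)G_r+o(1),\quad CG_r=aG_r+o(1),\quad\Theta_{r+1}=(1-\beta aq^r)\mathrm{Id}+o(1). \tag{11}$$

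Indeed, $U^\top D_r=o(1)$, and $C\succeq(a-o(1))\mathrm{Id}$ on the centered vectors orthogonal to $U$. So (10) gives $\|D_r\|_F^2\le Kq^{2r}+o(1)$. On the other hand, $\|H_r\|_F\le\sqrt K(1-q^r)$, so $\langle G_r,D_r\rangle\ge Kq^r$. Expanding the square shows that $\|D_r-q^rG_r\|_F=o(1)$.

Then (10) gives $\langle D_r,(C-a\Pi)D_r\rangle\le o(1)$. The same spectral bound forces $CD_r=aD_r+o(1)$. Since $q^r\ge e^{-t}$, the first two parts of (11) follow, and (7) gives the third.

We next remove the hypothesis on $S_s$. With $P_0=\mathrm{Id}$, we have $B_i=\mathrm{Id}-P_i+o(1)$ and $A_i^{1/2}=P_i+o(1)$. After these substitutions, the two terms defining $\Lambda$ have orthogonal ranges, and $\Pi VV^\top\Pi=W+o(1)$. For $\vartheta$ bounded away from zero, this gives

$$\Lambda(\vartheta)\le\max\{1,\lambda/\vartheta\}+o(1).$$

Choose the floors $\vartheta_r=\underline\vartheta$ for $r\le n$, and $\vartheta_{r+1}=1-\beta aq^r-\epsilon_d$ for $r\ge n$. Here $\epsilon_d\to0$ dominates the error in (11). A Riemann sum gives $L_r\le d^{\,c\psi(r/\tau)+o(1)}$.

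Apply (4) to the columns of $U$ and of $E_{r,s}^\top U$. Markov's inequality and a union bound over $O(\tau^2)$ indices give, w.h.p., for $s\le r\le t\tau$,

$$\|U^\top\widetilde G_r\|_F\le1/\tau,\qquad\|U^\top E_{r,s}\widetilde G_s\|_F\le d^{\,c\psi(s/\tau)-1/2-\gamma+o(1)}.$$

On this event, (11) shows that $\mathcal E_r$ implies $\mathcal E_{r+1}$, so the clipped and true runs agree. Thus, w.h.p., (11) holds for $n\le r\le t\tau$, and for all $r\le t\tau$,

$$\|S_r\|_F\le1/\tau,\qquad\|U^\top E_r\|\le d^{\,c\psi(r/\tau)-1/2-\gamma+o(1)}. \tag{12}$$

Suppose now that $2c\Psi<1$, so that every $t$ is allowed. Apply (9)–(12) at $r=\lfloor t\tau\rfloor$ to get

$$\|(\mathrm{Id}-UU^\top)G_\infty\|_F\ge\sqrt K(1-2e^{-t})-o(1).$$

Letting $t\to\infty$ proves the first case of the theorem.

### D. Growth of All $K$ Components

Now let $2c\Psi>1$. Put $h=1-e^{-t_*}$ and $\theta=1-\beta ae^{-t_*}$. Since $t_*<\log(a/b)$, we have $\theta<\lambda$ and $\xi=ah/(a-b)<1$.

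Let $t$ increase to $t_*$ sufficiently slowly. This gives a deterministic $r_1=(t_*-o(1))\tau$ up to which (11) and (12) hold w.h.p. Set $F=G_{r_1}$, so that $CF=aF+o(1)$ and $U^\top F=o(1)$.

Fix a deterministic integer $w=o(\tau)$. In the *window* $r_1\le r\le r_1+w$, the memory moves by $O(w/\tau)$. Hence

$$H_r=hF+o(1),\qquad Y_{r+1}=WG_r+\beta ahF+o(1). \tag{13}$$

The second bound in (12) persists in the window, because there $c\psi(r/\tau)=1/2+o(1)$ and $\|E_r\|\le d^{-\gamma+o(1)}$.

For all $r\le r_1+w$, we have $Z_r:=U^\top H_r=o(1)$ and $\|CH_r\|\le ah+o(1)$. For $r<n$ this holds because $H_r=o(1)$. In $Y_{r+1}=WG_r+\beta CH_r+o(1)$, split $G_rx$ along $U$ and its complement. This gives, for every vector $x$,

$$\|\Theta_{r+1}x\|=\|Y_{r+1}x\|\le(\theta+o(1))\|x\|+\|S_rx\|. \tag{14}$$

Assumption 2(3) gives $\sigma_{\min}(S_0)\ge d^{-1/2-o(1)}$ w.h.p. While $S_r$ is invertible, put $R_r=S_r^{-1}Z_r$. Multiplying (7) by $U^\top$ gives

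$$S_{r+1}\Theta_{r+1}=S_r\Gamma_r,\qquad\Gamma_r=(1-\beta qb)\mathrm{Id}+\beta qbR_r+S_r^{-1}U^\top E_r. \tag{15}$$

If $\Gamma_r$ is invertible, then so are $S_{r+1}$ and $\Theta_{r+1}$, and

$$R_{r+1}=\Theta_{r+1}\Gamma_r^{-1}\big(qR_r+(1-q)\mathrm{Id}\big).$$

We prove by induction that $\|S_r^{-1}U^\top E_r\|\le d^{-\gamma/2}$ for $r\le r_1+w$. Suppose this holds for all $s<r$. While $R_s$ is small, $\Gamma_s^{-1}=\lambda^{-1}\mathrm{Id}+O(\|R_s\|)+o(1)$. Applying (14) and $S_sR_s=Z_s=o(1)$, we obtain

$$\|R_{s+1}\|\le(\theta/\lambda)\|R_s\|+O(\|R_s\|^2)+o(1).$$

Since $R_0=0$ and $\theta<\lambda$, we get $R_s=o(1)$ and $\Gamma_s=\lambda\,\mathrm{Id}+o(1)$ for $s<r$. These error terms do not depend on $r$. By (15),

$$\sigma_{\min}(S_{s+1})\ge\sigma_{\min}(S_s)\,\frac{\lambda-o(1)}{\|\Theta_{s+1}\|}.$$

Use (11) for $n\le s\le r_1$, and $\|\Theta_{s+1}\|=O(1)$ for the other $o(\tau)$ rounds. This gives

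$$\sigma_{\min}(S_r)\ge d^{\,c\psi(r/\tau)-1/2-o(1)}. \tag{16}$$

Together with the bound on $U^\top E_r$, this closes the induction.

### E. The Limit

Taking $w=0$ in (16) gives $|\det S_{r_1}|\ge e^{-\omega}$, for a deterministic $\omega\ge1$ with $\omega=o(\tau)$. Now choose $w=\lceil\sqrt{\omega\tau}\rceil$, so that $\omega=o(w)$ and $w=o(\tau)$. Take determinants in (15) and use $|\det S_r|\le1$:

$$\sum_{r=r_1}^{r_1+w-1}\log\det(\Theta_{r+1}/\lambda)\ge-o(w). \tag{17}$$

We have $\langle Y_{r+1},G_{r+1}-G_r\rangle\ge0$. By (13), the bounded function $\frac12\|G\|_W^2+\beta ah\langle G,F\rangle$ therefore increases by at least $\frac12\|G_{r+1}-G_r\|_W^2-o(1)$ in each round of the window. Hence all but $o(w)$ of these rounds are *still*, meaning that $\|G_{r+1}-G_r\|_W=o(1)$.

In a still round, $S_{r+1}=S_r+o(1)$, so (15) gives $S_r(\Theta_{r+1}-\lambda\,\mathrm{Id})=o(1)$. Let $x$ be a unit eigenvector of $\Theta_{r+1}$ with eigenvalue at least $\lambda$. By (14), $\|S_rx\|\ge\lambda-\theta-o(1)$, so that eigenvalue is $\lambda+o(1)$. Thus $\Theta_{r+1}\preceq(\lambda+o(1))\mathrm{Id}$ in every still round.

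The other rounds contribute at most $o(w)$ to (17). Some still round therefore has $\log\det(\Theta_{r+1}/\lambda)\ge-o(1)$, and hence $\Theta_{r+1}=\lambda\,\mathrm{Id}+o(1)$. In that round, (13) becomes $\lambda G_{r+1}=WG_{r+1}+\beta ahF+o(1)$. Equivalently,

$$(C-b\Pi)(G_{r+1}-\xi F)=o(1). \tag{18}$$

Since $CF=aF+o(1)$, expanding the squares shows that every feasible $G$ satisfies

$$\|G-hF\|_C^2=\|G-\xi F\|_{C-b\Pi}^2+K\big(b+ah^2-(a-b)\xi^2\big)+o(1).$$

By (9) and (13), the left side is no larger at $G_\infty$ than at $G_{r+1}$, up to $o(1)$. With (18), this gives $\|G_\infty-\xi F\|_{C-b\Pi}=o(1)$. The gap $a-b>0$ then yields

$$(\mathrm{Id}-UU^\top)G_\infty=\xi F+o(1).$$

The singular values of the left side are the sines of the principal angles, and $F^\top F=\mathrm{Id}$. ∎

## Appendix E: Proof of Fact 2

We use two results from [15].

- **Remark 5.40.** For $J\ge p$ i.i.d. vectors in $\mathbb R^p$ with bounded sub-Gaussian norm, the sample second-moment matrix is within $O(\sqrt{p/J})$ of its mean, w.h.p. as $p\to\infty$.
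- **Theorem 5.62.** Take $J\le p$ independent isotropic vectors of norm $\sqrt p$ in $\mathbb R^p$, and let $\Gamma$ be their Gram matrix divided by $p$. Then $\mathbb E\|\Gamma-\mathrm{Id}\|=O\big((\log J\cdot\mathbb E\max_j\sum_{l\ne j}\Gamma_{jl}^2)^{1/2}\big)$.

**The kernel.** Let $Q=X_iX_i^\top/N$, and let $Q^{\circ k}$ be its entrywise powers. Then $Q^{\circ2}=\mathbf 1\mathbf 1^\top/N+(1-1/N)\Gamma$, where $\Gamma$ is the normalized Gram matrix of the vectors $(x_kx_l)_{k<l}$. Hoeffding's inequality gives $\mathbb E\max_j\sum_{l\ne j}\Gamma_{jl}^2=O(J\log^2N/N^2)$. So, for some $\gamma'>0$, w.h.p.,

$$Q^{\circ2}=\mathrm{Id}+\mathbf 1\mathbf 1^\top/N+O(N^{-\gamma'}).$$

Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the spectral norm. Hence $Q^{\circ k}=\mathrm{Id}+Q^{\circ(k-2)}/N+O(N^{-\gamma'})$, uniformly in $k\ge2$. For $k\ge4$, the middle term has norm at most $\|Q^{\circ2}\|/N=O(J/N^2)$. Decreasing $\gamma'$ if necessary, we get

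$$\mathcal K_i=(\kappa_0+\kappa_2/N)\mathbf 1\mathbf 1^\top+(\kappa_1+\kappa_3/N)Q+\sigma\,\mathrm{Id}+O(N^{-\gamma'}). \tag{19}$$

**The local steps.** Let $P_i$ project onto the range of $[\mathbf 1,X_i]$. The columns of $[\mathbf 1,X_i]/\sqrt J$ are orthonormal up to a spectral error $O(\sqrt{N/J})$. The main term of (19) therefore has eigenvalues of order at least $J/N$ on this range, and equals $\sigma\,\mathrm{Id}$ on its complement. The error in (19) changes $B_i$ by $O(\alpha_\theta TN^{-\gamma'})$. Thus

$$B_i=(1-\alpha_\theta\sigma)^T(\mathrm{Id}-P_i)+O(N^{-\gamma'}).$$

Taking $q=\max_i\|B_i\|$ gives $\tau\sim c\log N$.

**The spectrum.** Put $\bar P=\frac1I\sum_i\Pi P_i\Pi$. Then $\bar P=\frac1{IJ}\sum_iX_iX_i^\top+O(\sqrt{N/J})$. Up to this error, its eigenvalues are zeros together with $1/I$ times the eigenvalues of the covariance of the concatenated views. That covariance has eigenvalues $1+(I-1)\rho$, $1$ and $1-\rho$, with multiplicities $K$, $I(N-K)$ and $(I-1)K$. This gives the stated $a$ and $b$.

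**The start.** Apply (19) to $\widetilde\kappa$. The unnormalized covariance has trace of order $J$, so $\Sigma=(s/N)(\bar P+o(1))$ in spectral norm, with $s\asymp1$. Hence $d\asymp N$, and the estimates above give items 1 and 2 of Assumption 2 for small $\gamma$. The same formula for $\Sigma$ gives item 3. The $I(N-K)$ eigenvalues of $\bar P$ near $1/I$ carry a constant share of $\operatorname{Tr}\Sigma$, which gives item 4. ∎
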